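# A sharp computational threshold for ranking and synchronization with outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of scores $r_1,\dots,r_n\in[0,M]$ from differences $r_i-r_j$ measured on the edges of $G(n,p)$, when all but a vanishing fraction $\eta$ of the measurements are uniform outliers. The known error bounds for spectral ranking tend to zero only as $\lambda=\eta^2np\to\infty$. We show that the problem has a discontinuous transition at a finite constant $\lambda_c<1/2$, determined by the distribution of the scores. Above $\lambda_c$, a nearly linear time algorithm recovers the scores to the precision of the inliers, and exactly if the inliers are exact. Below $\lambda_c$, on graphs of degree $n^{o(1)}$, every local algorithm has error of order $M$, even with exact inliers. With slightly noisy inliers the same holds for low-degree polynomials, although exhaustive search succeeds for every $\lambda>0$. We also determine the optimal error below the threshold.

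**Keywords:** ranking, synchronization over the real line, outliers, message passing, phase transitions, low-degree polynomials.

## 1 Introduction

Consider $n$ items with unknown scores $r_i\in[0,M]$, and a graph $G=([n],E)$ whose edges carry readings of $r_i-r_j$. In *ranking*, the scores are the strengths of players. In *time synchronization*, they are clock offsets, and it matters whether a node can compute its offset from nearby data.

In the Erdős–Rényi Outliers (ERO) model, each pair is measured with probability $p$. A measurement is correct with probability $\eta$ and is otherwise uniform on $[-M,M]$. D'Aspremont, Cucuringu and Tyagi [1] analyzed an SVD-based method in this model, asking how much sparsity and noise it tolerates. Their bounds, and the sharper ones of Zhong and Ling [2], are governed by $\lambda=\eta^2np$ and decay polynomially in it.

We ask the same question of the best efficient algorithm. Its error does not decay gradually. It stays of order $M$ up to a critical value of $\lambda$, and then drops to the precision of the inliers.

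**Contributions.** Let $\mu$ be the limiting distribution of the scores. Put $\Gamma=2M\int f^2$ if $\mu$ has a density $f$, and $\Gamma=\infty$ otherwise. Always $\Gamma\ge2$.

- We characterize the threshold $\lambda_c(\mu)$ by a recursion and prove that the transition is a jump (Theorem 1). It satisfies $\frac1{2e\Gamma}\le\lambda_c<\frac1\Gamma$ when $\Gamma<\infty$, and it vanishes when $\Gamma=\infty$.
- For $\lambda>\lambda_c$ we recover the scores in time $O(|E|\log^2n)$, at every edge density with $np\to\infty$ and without being given $\mu$ (Theorem 2).
- For $\lambda<\lambda_c$ we prove a matching lower bound for local and low-degree estimators on sparse graphs (Theorem 3).

**Outline.** Section 2 reviews earlier work and Section 3 gives the model and the algorithms. Section 4 states the theorems. Section 5 proves them from lemmas established in the Appendix. Section 6 lists open questions.

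**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|x\|$ be the distance from $x$ to $0$ in $\mathbb T$, and let $\chi_k(x)=e^{2\pi\mathrm ikx}$. We write $\mu(\psi)=\int\psi\,d\mu$. Sequences $m,s$ are nonnegative, even, indexed by $\mathbb Z$ and compared coordinatewise, and $|m|=\sum_km_k$.

The *spectrum* of a random probability measure $\rho$ on $\mathbb T$ is the sequence $m_k=\mathbb E|\rho(\chi_k)|^2$. By Parseval's identity $|m|=\mathbb E\|\rho\|_2^2$, where $\|\rho\|_2$ is the $L^2$ norm of the density, and is infinite if there is none. "W.h.p." means with probability tending to one.

## 2 Related work

### 2.1 Synchronization literature

Singer [3] studied uniform outliers on the circle, where the eigenvector method has its threshold at $\lambda=1$. Perry et al. [4] derived message passing and state evolution for compact groups with several frequencies. The recursion (3.2) below is of their type, with infinitely many frequencies and a nonuniform prior. For Gaussian multi-frequency models with the uniform prior, low-degree bounds support the optimality of the spectral threshold [5, 6]. Inefficient procedures can beat it [7].

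Exact recovery with outliers is studied information-theoretically in [8], by cycle consistency in [9], and on the real line by truncated least squares in [10]. Our refinement step shares with [10] the idea of a shrinking window.

### 2.2 Ranking literature

The ERO model for ranking appears in [11]. The $\ell_2$ guarantee of [1] requires $\lambda$ to exceed a large constant. The entrywise guarantee of [2] requires $\lambda\gtrsim\log n$ and gives error of order $M\sqrt{\log n/\lambda}$ for well-spread scores. We know of no earlier sharp algorithmic threshold for this model.

**Computational lower bounds.** Thresholds caused by the divergence of a scalar recursion are known for a hidden clique or community [12, 13]. Low-degree estimation bounds were developed in [14, 15]. In the spiked Wigner model they have recently been shown to match message passing [16, 17].

Our lower bound borrows the induction that doubles the degree from Huang and Mossel [18], who treat homogeneous finite-state broadcast processes. It borrows the pinning argument from Montanari [19]. The main new difficulty is that the scores are continuous. Information can accumulate at arbitrarily high frequencies, and this must be controlled uniformly in the depth.

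## 3 Problem setup and main results

Let $G\sim G(n,p)$. Independently for each edge with $i<j$,
$$R_{ij}=-R_{ji}=\begin{cases}r_i-r_j+\xi_{ij},\quad \xi_{ij}\sim\mathcal U[-\sigma,\sigma],&\text{w.p. }\eta,\\ \text{a sample from }\mathcal U[-M,M],&\text{w.p. }1-\eta.\end{cases}$$
An inlier falling outside $[-M,M]$ is reduced modulo $2M$. The case $\sigma=0$ is the model of [1].

We rescale so that $M=1/2$. Outliers are then uniform on $\mathbb T$, and $\Gamma=\|\mu\|_2^2$. Throughout,
$$d=np\to\infty,\qquad \lambda=\eta^2d>0\text{ is fixed},\qquad \kappa=\eta d .$$
Thus $\eta\to0$, while the mean number $\kappa$ of inliers at a node diverges. We assume that $\mu$ is not carried by the two endpoints, that is, $\mu(\{0,1/2\})<1$.

### 3.1 Main idea: passing messages at all frequencies

For $X\sim\mu$ and a sequence $s$, consider the observations
$$Y_k=\sqrt{s_k}\,\chi_k(X)+N_k,\qquad k\ge1,\tag{3.1}$$
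where the $N_k$ are independent standard complex Gaussians. Let $\rho_s$ be the posterior law of $X$ and let $\Phi(s)$ be its spectrum. More generally, put $\Phi_\psi(s)=\mathbb E|\rho_s(\psi)|^2$.

Suppose the neighbors of a node hold beliefs with spectrum $m$. Their measurements then tell the node as much as (3.1) with $s=\lambda m$. This leads to
$$m^0=\Phi(0),\qquad m^{t+1}=\Phi(\lambda m^t).\tag{3.2}$$
The sequence increases to a limit $m^*(\lambda)$. We put
$$\mathcal E(\lambda)=\mathbb E\operatorname{Var}(X\mid Y)\quad\text{at }s=\lambda m^*(\lambda).$$
This is nonincreasing in $\lambda$.

Under the uniform prior on the circle, (3.2) never moves. On the line it always moves, and the low frequencies feed the high ones. The threshold is the point where this feedback stops converging.

Algorithm 1 follows (3.2) for $T$ steps. It removes dependencies by a self-avoiding cavity recursion as in [20], made fast by color coding [21]. For a law $\nu$ and $b\in\mathbb C^T$, define the probability measure
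$$\nu_b(dx)\propto\exp\Big(2\operatorname{Re}\sum_{k=1}^Tb(k)\overline{\chi_k(x)}\Big)\nu(dx).$$

> **Algorithm 1 (coarse estimates).** Input: a law $\nu$ and an integer $T\ge2$.
> 1. Give the nodes independent uniform colors $c(i)\in[T^2]$.
> 2. Define $b^t_{i,S}$ for $0\le t\le T$ and color sets $S\ni c(i)$ of size $T+1-t$, by $b^0_{i,S}=0$ and
> $$b^{t+1}_{i,S}(k)=\eta\sum_{j\sim i,\ c(j)\notin S}\chi_k(R_{ij})\,\nu_{b^t_{j,S\cup\{c(j)\}}}(\chi_k).$$
> 3. Output $b_i=b^T_{i,\{c(i)\}}$.

The coarse estimates are refined by voting. For dyadic $h\le1/32$, let $\mathbb T_h=h\mathbb Z/\mathbb Z$. Given $x\in\mathbb T_h^n$, each neighbor $j$ of $i$ casts the *vote* $x_j+R_{ij}$. For $y\in\mathbb T_h$ put
$$W_i(y)=\frac{\#\{\text{votes for $i$ in }[y-\frac h2,y+\frac h2)\}-(1-\eta)p(n-1)h}{\kappa},$$
$$\mathrm{Fit}(x)=\frac1n\sum_i\sum_{|l|\le3}W_i(x_i+lh).$$

> **Algorithm 2 (score recovery).** Input: $p,\eta,\sigma$, dyadic constants $h_1\le h_0$, and $T$.
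> 1. If $\sigma=0$, hold out each edge with probability $\kappa^{-1/2}$. Steps 2–5 use the other edges, with $p$ and $\kappa$ reduced accordingly.
> 2. Let $n_0=\lfloor\frac12\log\log n\rfloor$. Run Algorithm 1 for each empirical law $\nu$ of $n_0$ points from $\{0,\frac1{2n_0},\dots,\frac12\}$. Rounding the numbers $\frac1{2\pi}\arg\nu_{b_i}(\chi_1)$ to $\mathbb T_{h_1}$ gives one candidate per law.
> 3. Let $x$ be the candidate of largest Fit, rounded to $\mathbb T_{h_0}^n$. Set $h=h_0$.
> 4. While $h\ge\max(8\sigma,n^{-3})$, do the following. Let $y_i$ maximize $W_i$. Simultaneously replace each $x_i$ by $y_i+\sum_{|l|\le5}lh\,W_i(y_i+lh)$, rounded to $\mathbb T_{h/2}$. Halve $h$.
> 5. Find an arc of length $\frac12+4h$ containing the most $x_i$, and unroll it to obtain $\hat r\in\mathbb R^n$. Send points outside the arc to an endpoint.
> 6. If $\sigma=0$, keep the held-out edges with $\|\hat r_i-\hat r_j-R_{ij}\|\le4n^{-3}$. Recompute $\hat r$ on their largest component by summing measurements along a spanning tree, and call these nodes *solved*. While an unsolved node receives two equal votes $\hat r_j+R_{ij}$ from solved neighbors in $G$, give it that value and call it solved.

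**Computational complexity.** We count operations on real numbers. Step 2 has at most $4^{n_0}\le\log n$ runs, each costing $O(|E|+nn_0)$. Step 4 has $O(\log n)$ rounds, each of which sorts the votes. The other steps are no more expensive, so the total is $O(|E|\log^2n)$.

### 3.2 Summary of main theoretical results

For inlier noise $\sigma$ tending to zero, the error at a typical node is as follows.

| | $0<\lambda<\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Exhaustive search | $O(\sigma+n^{-3})$ | $O(\sigma+n^{-3})$ |
| Efficient methods | order $M$, for the estimators of Theorem 3 | $O(\sigma+n^{-3})$, by Algorithm 2 |

## 4 Theoretical results

### 4.1 The threshold

**Theorem 1.** *There is a number $\lambda_c=\lambda_c(\mu)$ with the following properties.*

1. *If $\lambda>\lambda_c$, then $m^*(\lambda)\equiv1$ and $\mathcal E(\lambda)=0$.*
2. *If $\lambda<\lambda_c$, then $\lambda|m^*(\lambda)|\le1$ and $\mathcal E(\lambda)\ge\lambda_c^2/(2\pi e)$.*
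3. *If $\Gamma<\infty$, then $\frac1{2e\Gamma}\le\lambda_c<\frac1\Gamma\le\frac12$. Otherwise $\lambda_c=0$.*

**Example 1.** For $r_i=i$ the law $\mu$ is uniform, so $\Gamma=2$ and $1/(4e)\le\lambda_c<1/2$. The experiments of [1] also use Gamma scores of shape $1/2$. Truncated to $[0,M]$, this law has $\Gamma=\infty$, so its threshold is zero.

### 4.2 Analysis of Algorithm 2

**Theorem 2.** *Let the scores be deterministic, with empirical distribution converging weakly to $\mu$. Let $\sigma\to0$ and $\lambda>\lambda_c$. Take $h_0$, then $h_1$, then $1/T$ to be sufficiently small constants. Then w.h.p. there is $a\in\mathbb R$ for which the following hold.*

1. *$|\hat r_i-r_i-a|\le16\sigma+2n^{-3}$ for all but $o(n)$ nodes.*
2. *If $\sigma=0$, then $\hat r_i=r_i+a$ for all but $o(n)$ nodes. If moreover $\kappa-\log n-\log\log n\to\infty$, this holds for every node.*

*If Step 2 is replaced by the exponentially long list $\mathbb T_{h_1}^n$, both conclusions hold for every $\lambda>0$.*

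The condition on $\kappa$ is the one under which every node has at least two inlier measurements.

**Example 2.** In the model of [1], take $\eta^2np=1/2$ and $np\ge3\log^2n$. Whatever $\mu$ is, all the scores, and hence the entire ranking, are recovered exactly. Here the bounds of [1, 2] do not apply.

### 4.3 Lower bound

Let $t=\lfloor\log n/(5\log d)\rfloor$. Call an edge *near* if one of its endpoints is at distance less than $t$ from node 1 or node 2.

Let $\mathcal F_D$ be the class of estimators that, for each fixed $G$, are finite sums of square-integrable terms. Each term may be an arbitrary function of all near measurements and at most $D$ other measurements. Thus $\mathcal F_0$ contains all distributed algorithms with fewer than $t$ rounds. The class $\mathcal F_D$ also contains all polynomials of degree $D$ in arbitrary entrywise transforms of the data.

**Theorem 3.** *Let the scores be independent with law $\mu$. Let $d=n^{o(1)}$, $0\le\sigma\le1/2$ and $\delta>0$.*

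1. *For $\lambda<\lambda_c$ there is $c=c(\mu,\lambda,\delta)>0$ with the following property. Suppose that $D=0$, or that $\sigma\ge\eta$ and $\log(D+1)\le c\,\sigma^3t$. Then, for large $n$,*
$$\inf_{F\in\mathcal F_D}\mathbb E\big(F-(r_1-r_2)\big)^2\ \ge\ 2\mathcal E(\lambda+)-\delta\ \ge\ \frac{\lambda_c^2}{\pi e}-\delta .$$
2. *For every $\lambda$, if $\sigma\to0$, some estimator of bounded radius has risk at most $2\mathcal E(\lambda)+\delta$ for large $n$.*

Since $\mathcal E$ is monotone, the two bounds agree for all but countably many $\lambda<\lambda_c$.

**Example 3.** Let $d=\log^3n$ and $\sigma=(\log n)^{-1/10}$. Above $\lambda_c$, error $O(\sigma)$ is reached in nearly linear time. Below $\lambda_c$, polynomials of degree $\exp((\log n)^{2/3})$ have error bounded away from zero.

**Remark 1.** The limits $d\to\infty$ and $\sigma\to0$ may be arbitrarily slow. By a diagonal argument, the results therefore cover large constant $d$ and small constant $\sigma$, with $o(n)$ replaced by any prescribed fraction of $n$. This is the regime $p\asymp1/n$ left open in [1]. There Theorem 3 allows $D=n^{\Omega(1)}$.

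**Remark 2.** When $\sigma=0$, a global search for cycles with zero sum identifies inliers and is not subject to the threshold; compare [3, 9]. For this reason our bound at $\sigma=0$ concerns local algorithms. For $\sigma>0$, the low-degree bound is the customary evidence of hardness. It is not a proof against all polynomial-time algorithms.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Step 1: A dichotomy for the limit.**

**Lemma 1.** *All entries of $m^*(\lambda)$ are positive. Either $m^*(\lambda)\equiv1$, or $\lambda|m^*(\lambda)|\le1$.*

**Step 2: The growth of one iteration.**

**Lemma 2.** *If $\Gamma<\infty$, then $|m^{t+1}|\le\Gamma e^{2\lambda|m^t|}$, and $\mathbb E\|\rho_s\|_2^4\le\Gamma^2e^{24|s|}$ for every $s$.*

**Step 3: Putting it together.** Let $\lambda_c=\inf\{\lambda:m^*(\lambda)\equiv1\}$. Since $m^*$ increases with $\lambda$, and $m_1^*=1$ forces the posterior to be a point mass, part 1 follows.

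For $\lambda<\lambda_c$, Lemma 1 gives $\lambda|m^*|\le1$. A density $\rho$ has entropy at least $-\log\|\rho\|_2^2$, and hence variance at least $\|\rho\|_2^{-4}/(2\pi e)$. Jensen's inequality gives $\mathcal E(\lambda)\ge\lambda^2/(2\pi e)$. Monotonicity lets us replace $\lambda$ by $\lambda_c$ on the right, which proves part 2.

Since $|m^*|\ge|m^0|=\Gamma$, we have $\lambda_c\le1/\Gamma$. Now let $\Gamma<\infty$. If $\lambda\le1/(2e\Gamma)$, Lemma 2 gives $|m^t|\le e\Gamma$ by induction, so $\lambda_c\ge1/(2e\Gamma)$.

Finally, $m_1^0>0$ (Appendix B.1), and (A.1) gives $\partial_1\Phi_1(0)\ge(1-m_1^0)^2>0$. Hence $|m^*(\lambda_c/2)|>\Gamma$, and part 2 yields $\lambda_c\le1/|m^*(\lambda_c/2)|<1/\Gamma$. ∎

### 5.2 Proof of Theorem 2

Lemmas 3–6 need only $\eta^2d\to\lambda$, so holding out edges does not affect them.

**Step 1: Algorithm 1 follows the recursion.**

**Lemma 3.** *Run Algorithm 1 with laws $\nu=\nu_n\to\mu$, and let $\psi$ be continuous on $[0,1/2]$. Then $\frac1n\sum_i|\nu_{b_i}(\psi)-\psi(r_i)|^2$ converges in probability to a constant. As $T\to\infty$, this constant tends to $\mu(|\psi|^2)-\Phi_\psi(\lambda m^*)$.*

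**Step 2: Uniform control of the votes.** Let $A$ be the adjacency matrix of the inlier graph. For $x\in\mathbb T_h^n$, let $O_i(y)$ count the outlier votes for $i$ in the cell of $y$. Put
$$\Delta_i(x)=\kappa^{-1}\max_y|O_i(y)-(1-\eta)p(n-1)h|,\qquad\Delta(h)=\max_x\frac1n\sum_i\Delta_i(x).$$

**Lemma 4.** *W.h.p., uniformly over $v\in[-1,1]^n$ and dyadic $h\le1/32$,*
$$\frac1n\sum_i\Big|\frac1\kappa\sum_jA_{ij}v_j-\frac1n\sum_jv_j\Big|=o(1),\qquad\Delta(h)\le C\sqrt{\frac{h\log(1/h)}\lambda}+o(1).$$

We work on this event. It is uniform in $x$, so the same data can be reused in every round.

**Step 3: Selection and refinement.** Put $\gamma=10^{-3}$. Call $x\in\mathbb T_h^n$ *$h$-accurate* if, for some $a$, we have $\|x_j-r_j-a\|\le2h$ with at most $\gamma n$ exceptions.

**Lemma 5.** *Fix $h_0$ and take $h_1$ small enough. Suppose some candidate is within $h_1$ of $r$ at all but $h_1n$ nodes. Then Step 3 of Algorithm 2 returns an $h_0$-accurate vector.*

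**Lemma 6.** *Let $x$ be $h$-accurate and $\sigma\le h/8$. After one round of Step 4, there is $a'$ such that $\|x_i-r_i-a'\|\le h$ with at most $(C\Delta(h)+o(1))n$ exceptions.*

**Step 4: Putting it together.** The list in Step 2 of the algorithm contains laws converging to $\mu$. Apply Lemma 3 with $\psi=\chi_1$. Since $m_1^*=1$, Markov's inequality gives the hypothesis of Lemma 5 for large $T$. The exhaustive list satisfies this hypothesis for every $\lambda$.

For small $h_0$, Lemmas 4 and 6 show that accuracy persists as $h$ is halved. The final $h$ is below $\max(8\sigma,n^{-3})$ and tends to zero. So the last round leaves only $o(n)$ exceptions.

For the final shift $a$, the arc $[a-2h,a+\frac12+2h]$ contains $n-o(n)$ estimates. Hence so does the arc chosen in Step 5. If their intersection were disconnected, it would consist of two end pieces of total length $8h$. This would force $\mu(\{0,1/2\})=1$. So the intersection is connected, and the two unrollings differ on it by a constant. This gives the bound in part 1 at the end of Step 5.

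Now let $\sigma=0$. Each held-out outlier is independent of $\hat r$ and passes the test with probability at most $8n^{-3}$. So w.h.p. none passes.

The held-out inliers form $G(n,\sqrt\kappa/n)$. With probability at least $1-4^ne^{-\kappa^{1/4}n}$, they join every two disjoint sets of size at least $\kappa^{-1/8}n$. Inliers between accurate nodes pass the test, so the largest component has $n-o(n)$ nodes. Its values are exact up to a common shift.

Almost surely, the residuals $R_{ij}-r_i+r_j$ of the outliers at a node are distinct and nonzero. Two equal votes from solved nodes are therefore correct.

It remains to show that every nonempty set of at most $n/4$ nodes has a member with two inlier neighbors outside the set. By monotonicity we may assume $\kappa\le2\log n$. The probability of failure is then at most
$$\sum_{u=1}^{n/4}\binom nu\big(3\kappa e^{-\kappa(1-u/n)}\big)^u\le\sum_{u=1}^{n/4}\Big(3e\,n\kappa e^{-\kappa}\cdot\frac{e^{\kappa u/n}}u\Big)^u .$$
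Here $n\kappa e^{-\kappa}\to0$. The function $e^{\kappa u/n}/u$ is log-convex in $u$ and is at most $2$ at both endpoints. So the sum tends to zero. ∎

### 5.3 Proof of Theorem 3

For part 2, run Algorithm 1 with $\nu=\mu$ and let $\hat r_i$ be the mean of $\mu_{b_i}$. By exchangeability, the risk of $\hat r_1-\hat r_2$ is at most $\frac2{n-1}\mathbb E\sum_i(\hat r_i-r_i)^2$. Now apply Lemma 3 with $\psi(x)=x$. Averaging over the colors preserves the radius and does not increase the risk.

For part 1, fix $\lambda'\in(\lambda,\lambda_c)$. In this proof $m^*=m^*(\lambda')$. The *excess* of a sequence is
$$\operatorname{exc}(m)=\sum_k(m_k-m_k^*)_+ .$$

**Step 1: The recursion contracts the excess.**

**Lemma 7.** *There is $\theta<1$ such that, for all sufficiently small $\varepsilon$, $\operatorname{exc}(m)\le\varepsilon$ implies $\operatorname{exc}(\Phi(\lambda m))\le\theta\varepsilon$.*

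**Step 2: One level of a tree is nearly Gaussian.** Let a parent have $\mathrm{Poisson}(d)$ children, all scores being independent with law $\mu$. For each child we see the measurement on its edge, and an observation $z$ of its score. These observations are drawn independently through a common channel. The *message* of a child is the conditional law, given $z$, of its score plus independent $\mathcal U[-\sigma,\sigma]$ noise.

**Lemma 8.** *Fix $B<\infty$, and suppose the message has spectrum $m$ with $|m|\le B$. Let $\rho'$ be the posterior of the parent and $m'$ its spectrum. As $\eta\to0$, uniformly over the channel, $\sigma$ and $|\psi|\le1$,*
$$\mathbb E|\rho'(\psi)|^2=\Phi_\psi(\lambda m)+o(1),\qquad|m'|\le|\Phi(\lambda m)|+o(1).$$

We have $\operatorname{exc}(m')=|m'|-\sum_k\min(m'_k,m^*_k)$, and $m^*$ is summable. Dominated convergence therefore gives
$$\operatorname{exc}(m')\le\operatorname{exc}(\Phi(\lambda m))+o(1).\tag{5.1}$$

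**Step 3: Replacing a polynomial by a few revealed scores.** Consider a Poisson Galton–Watson tree of depth $t$, with scores and measurements as in the model. Its *leaves* are the nodes at depth $t$. Heights are measured from the leaves.

A *pinning scheme* visits the nodes in order of increasing height. Let $w_u$ consist of the subtree of $u$, its measurements, and the outcomes of all visits strictly below $u$. The scheme reveals $r_u$ with a probability that depends on $r_u$, $w_u$ and the height. Let $z_u$ be $w_u$ together with this outcome. The scheme has *rate* $\alpha_0$ if, at each height, a node is revealed with unconditional probability at most $\alpha_0$.

Now fix the tree, the measurements, and a finite partition of $[0,1/2]$ into cells of positive $\mu$-measure. Let $\mathcal P_D(u)$ be the span of the functions of the cells of at most $D$ leaves in the subtree of $u$. Let $\mathbb P_{u,a}$ be the conditional law of the scores and outcomes in this subtree, given $r_u=a$.

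Call $u$ *$D$-covered* if there is a linear map $\mathcal T_u$ from $\mathcal P_D(u)$ to functions of $z_u$ such that, for all $a$ and $F$,
$$\mathbb E_{u,a}\mathcal T_uF=\mathbb E_{u,a}F,\qquad\mathbb E_{u,a}(\mathcal T_uF)^2\le\mathbb E_{u,a}F^2.\tag{5.2}$$

**Lemma 9.** *Let $\sigma\ge\eta$, $0<\alpha_0<1$ and $\ell_0=\lceil81\lambda/(\sigma\alpha_0^2)\rceil$. If $j(\ell_0+1)\le t$, there is a scheme of rate $\alpha_0$ under which the root is $(2^j-1)$-covered for every partition.*

**Step 4: Putting it together.** Fix a small $\varepsilon$ and put $\alpha_0=(1-\theta)\varepsilon\sigma/4$. If $D=0$, reveal nothing; every node is $0$-covered. Otherwise use Lemma 9 with $j=\lceil\log_2(2D+1)\rceil$. Since $\ell_0=O(\sigma^{-3})$, this is allowed when $c$ is small. In both cases the root is $2D$-covered.

We claim that the messages at every height have excess at most $\varepsilon$. For $|\psi|\le1$,
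$$\mathbb E\big|\mathbb E[\psi(r_u)\mid z_u]\big|^2\le\mathbb E\big|\mathbb E[\psi(r_u)\mid w_u]\big|^2+4\alpha_0.\tag{5.3}$$
Indeed, an observer of $w_u$ can always use the estimate that is optimal when $r_u$ is not revealed. This costs at most $4\alpha_0$ in mean squared error.

Adding the uniform noise multiplies the spectrum by factors in $[0,1]$, whose sum is $1/(2\sigma)$. So revealing and adding noise together raise the excess by at most $2\alpha_0/\sigma=(1-\theta)\varepsilon/2$. If nothing is revealed, they do not raise it. The prior has excess zero, and (5.1) and Lemma 7 give the induction step
$$\theta\varepsilon+o(1)+(1-\theta)\varepsilon/2\le\varepsilon .$$
The $o(1)$ term does not depend on the height, which proves the claim. At the root $o$, Lemma 8, (A.1) and (5.3) now yield
$$\mathbb E\operatorname{Var}(r_o\mid z_o)\ge\mathcal E(\lambda')-O(\varepsilon)-o(1).\tag{5.4}$$

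We return to the graph. Since $d^t\le n^{1/5}$ and $d=n^{o(1)}$, the standard exploration coupling identifies the near edges w.h.p. with two independent Poisson trees.

Condition on such a graph and on the near measurements. Condition also on the scores outside the trees, and on the inlier indicators, noises and outlier values of all other edges. These last variables are independent of everything in the trees. Each term of $F\in\mathcal F_D$ is now a function of at most $2D$ leaf scores. By $L^2$ approximation with step functions, we may assume $F\in\mathcal P_{2D}(1)\otimes\mathcal P_{2D}(2)$.

A tensor product of mean-preserving $L^2$ contractions is again one. So, given $(r_1,r_2)$, the estimator $(\mathcal T_1\otimes\mathcal T_2)F$ has the same mean as $F$ and no larger second moment. Its risk is therefore no larger. It is a function of $(z_1,z_2)$, and the trees are independent. Hence the risk of $F$ is at least $2\mathbb E\operatorname{Var}(r_o\mid z_o)-o(1)$. Apply (5.4) with $\lambda'$ close to $\lambda$ and $\varepsilon$ small, and then Theorem 1. ∎

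## 6 Conclusion and future directions

In the ERO model, the constant $\lambda_c(\mu)$ separates fast recovery at the precision of the inliers from an error of order $M$ for local and low-degree methods.

Several questions remain. We have no closed form for $\lambda_c$, even for uniform scores, and we do not treat $\lambda=\lambda_c$. The algorithm works at every density, but the lower bound needs $d=n^{o(1)}$. Finally, unlike the SVD method, Algorithm 2 uses $M$ and $\eta$.

## Appendix A: Useful facts

**Bernstein's inequality.** Let independent centered variables be bounded by $b$ and have total variance at most $v$. Their sum exceeds $\sqrt{2vu}+bu$ with probability at most $e^{-u}$.

**Poisson products.** Let $P$ be a probability measure, and consider a Poisson process of intensity $d\cdot P$. The product of a function $\phi$ over its points has mean $\exp(d\,P(\phi-1))$. For $\phi\ge0$, the normalized product is the density of the process of intensity $d\cdot\phi P$.

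**The Gaussian channel.** For bounded $\psi$, the function $\Phi_\psi$ is nondecreasing. It is $C^1$ in any finite set of coordinates. Writing $\partial_l=\partial/\partial s_l$ for $l\ge1$,
$$\partial_l\Phi_\psi(s)=\sum_\pm\mathbb E\big|\rho_s(\psi\chi_{\pm l})-\rho_s(\psi)\rho_s(\chi_{\pm l})\big|^2\le8\|\psi\|_\infty^2.\tag{A.1}$$
This is the standard formula for the derivative of the mean squared error (cf. [22]). It follows by observing $\chi_l(X)$ in Brownian noise for time $s_l$ and taking the quadratic variation of the martingale $\rho(\psi)$.

By martingale convergence, $\Phi_\psi$ is the increasing limit of its truncations to finitely many coordinates. So it is lower semicontinuous under pointwise convergence. Consequently $m^*=\Phi(\lambda m^*)$. Induction on (3.2) also gives
$$\Phi(\lambda m)\le m\ \Longrightarrow\ m^*\le m.\tag{A.2}$$

For summable $s$, put $K=\sum_{k\ne0}s_k\chi_k$ and let $Q$ be the law of pure noise in (3.1). Given $X=x$, the likelihood ratio with respect to $Q$ is
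$$L(x)=\exp\Big(2\operatorname{Re}\sum_{k\ge1}b(k)\overline{\chi_k(x)}-\tfrac12K(0)\Big),\qquad b(k)=\sqrt{s_k}\,Y_k .$$
Under $Q$, $\log L$ is a Gaussian process with covariance $K(x-y)$. If $\mu$ has density $f$ and $Z=\int fL$, then
$$\mathbb E|\rho(\psi)|^2=\mathbb E_Q\frac{|\int f\psi L|^2}Z,\qquad\mathbb E\|\rho\|_2^2=\int f(x)^2\,\mathbb E_Q\frac{L(x)^2}Z\,dx.\tag{A.3}$$
These two identities hold for any observation with a likelihood ratio $L$.

## Appendix B: Proofs of lemmas from Section 5.1

### B.1 Proof of Lemma 1

Write $m=m^*(\lambda)$ and $s=\lambda m$.

*Positivity.* Since $\mu(\{0,1/2\})<1$, we have $\operatorname{Im}\mu(\chi_1)>0$. So $m_1\ge m_1^0>0$. If $m_k=0$ for some $k\ge1$, then $\mathbb E[\chi_k(X)\mid Y_1]=0$. This means that $\int\chi_k\exp(y\bar\chi_1+\bar y\chi_1)\,d\mu=0$ for all $y\in\mathbb C$. But the coefficient of $y^k\bar y^0$ in this series is $1/k!$.

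*Case 1: $\sum m_k^2=\infty$.* For $k\ge2$, correlate $\chi_{k+1}(X)$ with $Y_kY_1$. The fixed point equation and Cauchy–Schwarz give $m_{k+1}\ge s_ks_1/(1+\lambda)^2$. Hence $\sum s_ks_{k+1}$ diverges along the even or along the odd integers.

Along that class, the variables $Y_{k+1}\bar Y_k$ are independent given $X$. They have mean $\sqrt{s_ks_{k+1}}\,\chi_1(X)$ and variance at most $1+2\lambda$. Their least squares combinations converge to $\chi_1(X)$ in $L^2$. So $Y$ determines $X$, and $m\equiv1$.

*Case 2: $\sum m_k^2<\infty$.* Then $m_k\to0$. Suppose $\lambda|m|>1$. The positive symmetric matrix $(\lambda m_{k-l})_{1\le k,l\le\ell}$ has top eigenvalue at least $\lambda\sum_{|k|<\ell}(1-|k|/\ell)m_k$. Fix $\ell$ for which this exceeds one, and let $v$ be a positive top eigenvector.

By (A.1), $\partial_l\Phi_k(s)\ge m_{k-l}-2\sqrt{m_k}$. Place $v$ on a window $I$ of $\ell$ consecutive positive frequencies, and symmetrically on $-I$. If $I$ is far enough out, then
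$$\lambda\sum_{l\in I}\partial_l\Phi_k(s)\,v_l>v_k\qquad(k\in I).$$
For small $\epsilon>0$, the sequence $m'=m-\epsilon v$ is nonnegative, by positivity. It satisfies $\Phi_k(\lambda m')\le m'_k$ on $\pm I$ by the display, and elsewhere by monotonicity. This contradicts (A.2). ∎

### B.2 Proof of Lemma 2

Jensen's inequality gives $Z^{-a}\le\int fL^{-a}$ for $a>0$. A Gaussian computation gives
$$\mathbb E_Q[L(x)^2/L(y)]=e^{2K(0)-2K(x-y)}.$$
Take $s=\lambda m^t$. Then $K(0)=\lambda(|m^t|-1)$. Also $K\ge-\lambda$, because $\sum_km^t_k\chi_k$ is the density of the difference of two posterior samples. So (A.3) gives the first bound.

For the second, Cauchy–Schwarz and $|K|\le|s|$ give
$$\mathbb E\|\rho_s\|_2^4=\mathbb E_Q\frac{(\int f^2L^2)^2}{Z^3}\le\Gamma^2\sup_{x,y}\mathbb E_Q\frac{L(x)^4}{L(y)^3}\le\Gamma^2e^{24|s|}.\qquad∎$$

## Appendix C: Proofs of lemmas from Section 5.2

### C.1 Proof of Lemma 3

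Put $s^0=0$ and $\beta_t=1-(T-t)/T^2$. Let $s_k^{t+1}=\lambda\beta_t\Phi_k(s^t)$ for $|k|\le T$, and $s_k^{t+1}=0$ otherwise. We prove the following by induction on $t$. For every $S$ and every color in $S$, the empirical law of $(r_i,b^t_{i,S})$ over the nodes of that color converges weakly, in probability, to the law of
$$\Big(X,\ \big(s_k^t\chi_k(X)+\sqrt{s_k^t}\,N_k\big)_{k\le T}\Big).$$
For $t=0$ this is the law of large numbers.

For the step to $t+1$, condition on the colors and on all data between nodes with colors outside $S$. This fixes the bounded numbers $a_j(k)=\nu_{b^t_{j,S\cup\{c(j)\}}}(\chi_k)$. The map $b\mapsto\nu_b(\chi_k)$ converges locally uniformly to the posterior mean in (3.1). Summing over $j$ with $c(j)\notin S$, the induction hypothesis shows that
$$\frac1n\sum_ja_j(k)\overline{\chi_k(r_j)}\qquad\text{and}\qquad\frac1n\sum_j|a_j(k)|^2$$
both converge to $\beta_t\Phi_k(s^t)$.

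The vectors $b^{t+1}_{i,S}$ are conditionally independent. Each is a sum of independent terms with coordinates bounded by $\eta$. Only inliers contribute to the mean, which is $s_k^{t+1}\chi_k(r_i)+o(1)$ because $\sigma\to0$.

On an edge, $\mathbb E\chi_k(R)\overline{\chi_l(R)}=\mathbf 1_{k=l}+O(\eta)$ for all integers $k,l$. So the covariance tends to that of $(\sqrt{s_k^{t+1}}N_k)_k$. The Lindeberg theorem, uniformly in $i$, and the conditional law of large numbers complete the induction.

The limit in the lemma is thus $\mu(|\psi|^2)-\Phi_\psi(s^T)$. The sequence $s^t$ increases with $t$ and stays below $\lambda m^*$. For fixed $t$, lower semicontinuity and monotonicity give $s^{t+1}\to\lambda m^t$ as $T\to\infty$. Hence $\Phi_\psi(s^T)\to\Phi_\psi(\lambda m^*)$. ∎

### C.2 Proof of Lemma 4

Bernstein's inequality and a union bound over $u,v\in\{\pm1\}^n$ give $\sum_{i,j}u_i(A_{ij}-\kappa/n)v_j\le Cn\sqrt\kappa$ w.h.p. Convexity extends this to $v\in[-1,1]^n$, which proves the first claim.

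Let $h_\eta$ be the dyadic number in $(\eta^2/2,\eta^2]$, and first take $h\ge h_\eta$. Fix $x,y\in\mathbb T_h^n$ and signs $u_i$. The sum $\sum_iu_i(O_i(y_i)-\mathbb EO_i(y_i))$ splits into independent centered terms, one per pair of nodes. They are bounded by $4$ and have total variance at most $2ndh$.

There are at most $h^{-3n}$ choices of $x$, $y$ and signs. Apply Bernstein's inequality with exponent $4n\log(1/h)$. With probability at least $1-h^n$,
$$\Delta(h)\le C\sqrt{h\log(1/h)/\lambda}+C\log(1/h)/\kappa .$$
The last term is $O(\eta\log(1/\eta))$. The failure probabilities sum to $o(1)$ over dyadic $h$.

For $h<h_\eta$, round $x$ to $\mathbb T_{h_\eta}^n$. The votes in one cell of length $h$ then fall in at most three cells of length $h_\eta$. Hence $\Delta(h)\le3\Delta(h_\eta)+4dh_\eta/\kappa=o(1)$. ∎

### C.3 Proof of Lemma 5

Write $h=h_1$. For the given candidate, every inlier between two accurate nodes is counted in Fit. By Lemma 4, its Fit is at least $(1-h)^2-7\Delta(h)-o(1)$.

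Let $x$ be the winner. Put $e_j=x_j-r_j$ and $\zeta=\frac1n\sum_j\chi_1(e_j)$. An inlier is counted only if $\|e_i-e_j\|\le4h$. The indicator of this event is at most $\frac12(1+\cos2\pi(e_i-e_j))+(4\pi h)^2$. Expanding the cosine and using Lemma 4 gives
$$\mathrm{Fit}(x)\le\tfrac12(1+|\zeta|^2)+(4\pi h)^2+7\Delta(h)+o(1).$$
So $1-|\zeta|=O(h+\Delta(h))+o(1)$.

For $a=\frac1{2\pi}\arg\zeta$, the number $1-|\zeta|$ is the average of $1-\cos2\pi(e_j-a)$. If $h_1$ is small, Markov's inequality gives $\|e_j-a\|\le h_0$ with at most $\gamma n$ exceptions. Rounding adds at most $h_0/2$. ∎

### C.4 Proof of Lemma 6

Let $U$ be the set of accurate nodes. For $j\in U$ write $x_j=r_j+a+e_j$ with $|e_j|\le2h$, and let $\bar e$ be the average of these $e_j$. Put $\omega_i=\kappa^{-1}\sum_{j\in U}A_{ij}$. By Lemma 4 and Markov's inequality, all but $(C\Delta(h)+o(1))n$ nodes satisfy
$$1-2\gamma\le\omega_i\le1+\gamma,\qquad\frac1\kappa\sum_{j\notin U}A_{ij}\le2\gamma,$$
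$$\Big|\frac1\kappa\sum_{j\in U}A_{ij}(e_j-\bar e)\Big|\le\gamma h,\qquad\Delta_i(x)\le\gamma .$$

Fix such a node, and call its inlier votes from $U$ *good*. In each cell, $W_i$ differs from the weight of the good votes by at most $3\gamma$. Good votes lie within $2h+\sigma$ of $r_i+a$, and so in at most six consecutive cells. Since $(1-2\gamma)/6>6\gamma$, the cell $y_i$ contains a good vote. Hence the window $|l|\le5$ contains all good votes, and $\|r_i+a+\bar e-y_i\|\le5h$.

The center of the cell containing the good vote of $j$ is within $\sigma+h/2\le5h/8$ of $r_i+a+e_j$. Also $\sum_{|l|\le5}|l|=30$. So the new estimate, after rounding, differs from $r_i+a+\bar e$ by at most
$$2\gamma\cdot5h+\gamma h+(1+\gamma)\tfrac58h+3\gamma\cdot30h+\tfrac14h<h .\qquad∎$$

## Appendix D: Proofs of lemmas from Section 5.3

### D.1 Proof of Lemma 7

Put $s^*=\lambda'm^*$ and $u=(\lambda m-s^*)_+$, so that $|u|\le\lambda\varepsilon$. All entries of $m^*$ are positive and $\lambda<\lambda'$. So for any fixed $k_0$, the sequence $u$ vanishes on $|k|\le k_0$ once $\varepsilon$ is small.

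Let $s^*\le s\le s^*+u$. By (A.1), Parseval's identity, Cauchy–Schwarz and Lemma 2,
$$\sum_k\partial_l\Phi_k(s)=2\,\mathbb E\int\rho_s^2\,|\chi_l-\rho_s(\chi_l)|^2\le2|\Phi(s)|+C\sqrt{\Phi_l(s)}.\tag{D.1}$$
The right side is bounded. Integrating one coordinate at a time gives $|\Phi(s)-m^*|\le C'\varepsilon$. So the right side of (D.1) is at most
$$2|m^*|+2C'\varepsilon+C\sqrt{m_l^*+C'\varepsilon}.$$

Choose $\theta\in(\lambda/\lambda',1)$. Theorem 1 gives $|m^*|\le1/\lambda'$. Hence the last display is at most $2\theta/\lambda$ for all $l>k_0$, if $k_0$ is large and $\varepsilon$ is small. Integrating again,
$$\operatorname{exc}(\Phi(\lambda m))\le|\Phi(s^*+u)-m^*|\le\frac{2\theta}\lambda\sum_{l\ge1}u_l\le\theta\varepsilon.\qquad∎$$

### D.2 Proof of Lemma 8

Let $q_z$ be the density of the message. Given $z$ and the parent's score $x$, the measurement $R$ has density $1+\eta g(x)$, where $g(x)=q_z(x-R)-1$.

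Let $Q$ be the law under which the measurements are instead uniform and independent. The likelihood ratio is $L(x)=\prod_j(1+\eta g_j(x))$, with one factor per child. Put $K=\lambda\sum_{k\ne0}m_k\chi_k$. Under $Q$,
$$g\ge-1,\qquad\mathbb Eg(x)=0,\qquad\mathbb E|g(x)|\le2,\qquad\lambda\,\mathbb Eg(x)g(y)=K(x-y).$$
Thus $\mathbb E_QL(x)L(y)=e^{K(x-y)}$, exactly as in the Gaussian model with $s=\lambda m$. We compare (A.3) in the two models.

*Truncation.* Fix $\tau>0$ and let $J=\{k\ge1:m_k\ge\tau\}$, so that $|J|\le B/\tau$. Let $K_J$ be the part of $K$ with frequencies in $\pm J$. In the Poisson model put $b(k)=\eta\sum_jq_{z_j}(\chi_k)\chi_k(R_j)$. In both models define
$$L_J(x)=\exp\Big(2\operatorname{Re}\sum_{k\in J}b(k)\overline{\chi_k(x)}-\tfrac12K_J(0)\Big),\qquad Z_J=\int fL_J.$$

By the Poisson product formula and a second order expansion, $\mathbb E_QL(x)L_J(y)$ and $\mathbb E_QL_J(x)L_J(y)$ both equal $e^{K_J(x-y)}+O_\tau(\eta)$. In the Gaussian model this holds without the error term. Since $\|K-K_J\|_2^2\le\lambda^2B\tau$, both models satisfy
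$$\mathbb E_Q\Big|\int f\psi(L-L_J)\Big|^2\le\|f\|_2\,\|e^K-e^{K_J}\|_2+O_\tau(\eta)\le C\sqrt\tau+O_\tau(\eta).\tag{D.2}$$

For $v\ge-1/2$ we have $(1+v)^{-4}\le1-4v+Cv^2$, so $\mathbb E_QL(y)^{-4}\le C$. Also $\mathbb E_QL_J(y)^{-4}\le C+O_\tau(\eta)$. Both bounds hold in the Gaussian model too, and Jensen's inequality transfers them to $Z$ and $Z_J$. Together with (D.2), this uniform integrability gives
$$\|1/Z-1/Z_J\|_{L^2(Q)}\to0\tag{D.3}$$
uniformly, as $\eta\to0$ and then $\tau\to0$.

*The first claim.* The map $(a,z)\mapsto|a|^2/z$ is Lipschitz on the cone $|a|\le z$. By (D.2), we may therefore replace $L$ by $L_J$ in the first formula of (A.3).

What remains is a function of $b=(b(k))_{k\in J}$ whose value and gradient are at most $C_\tau e^{C_\tau\|b\|_2}$. In the Poisson model, $b$ is a compound Poisson vector of bounded dimension. It has jumps $O_\tau(\eta)$, bounded exponential moments, and the same first two moments as in the Gaussian model. The central limit theorem applies uniformly and proves the claim.

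*The second claim.* Let $Q_x$ have density $L(x)^2e^{-K(0)}$ with respect to $Q$. In each model,
$$\mathbb E\|\rho\|_2^2=e^{K(0)}\int f(x)^2\,\mathbb E_{Q_x}[1/Z]\,dx .$$
In the Gaussian model, $Q_x$ shifts the mean of $b(k)$ to $2\lambda m_k\chi_k(x)$. Its density has second moment $e^{4K(0)}$.

In the Poisson model, $Q_x$ multiplies the intensity by
$$(1+\eta g(x))^2=(1+2\eta g(x))+\eta^2g(x)^2.$$
The second summand contributes an independent $\mathrm{Poisson}(K(0))$ number of children. Each multiplies $Z$ by at least $1-\eta$. So $\mathbb E_{Q_x}[1/Z]\le(1+O(\eta))\,\mathbb E_{Q'_x}[1/Z]$, where $Q'_x$ uses only the first summand.

The density of $Q'_x$ also has second moment $e^{4K(0)}$. By (D.3) and Cauchy–Schwarz, we may replace $Z$ by $Z_J$ in both models. Under $Q'_x$, the variable $b(k)$ has mean $2\lambda m_k\chi_k(x)$, and the covariances differ from the Gaussian ones by $O(\eta)$. The same central limit argument applies to $1/Z_J$, uniformly in $x$. Integrating against $f^2$ completes the proof. ∎

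### D.3 Proof of Lemma 9

Let $V$ be the set of descendants of a node $u$ at one fixed lower height. Define, with $\mathcal L$ denoting a conditional law,
$$\epsilon_V(w_u,r_u)=162\sum_{v\in V}\mathrm{KL}\big(\mathcal L(r_v\mid w_u,r_u)\,\big\|\,\mathcal L(r_v\mid w_u)\big).$$

**Claim.** *Suppose every $v\in V$ is $D$-covered. Then $u$ is $D$-covered. If $r_u$ is revealed with probability $\epsilon=\min(1,\epsilon_V)$, then $u$ is $(2D+1)$-covered.*

*Proof.* Let $\Pi_{v,a}$ be the orthogonal projection of $\mathcal P_\infty(v)$ onto $\mathcal P_D(v)$ in $L^2(\mathbb P_{v,a})$. Constants lie in $\mathcal P_D(v)$, so $\mathcal T_v\Pi_{v,a}$ is a mean-preserving contraction. On $\mathcal P_D(v)$ it does not depend on $a$. Put
$$\tilde F=\Big(\bigotimes_{v\in V}\mathcal T_v\Pi_{v,r_v}\Big)F.$$
Given $r_u$ and $(r_v)_{v\in V}$, the subtrees are independent. So $\tilde F$ has the same conditional mean as $F$ and no larger second moment.

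If $F\in\mathcal P_D(u)$, then $\tilde F$ is a function of $w_u$ alone. This proves the first assertion.

The space $\mathcal P_{2D+1}(u)$ is spanned by products over $v\in V$ in which at most one factor has degree above $D$. So for $F$ in this space,
$$\tilde F=\sum_{v\in V}\tilde F_v(r_v,w_u).$$

Fix $w_u$ and let $\nu_v=\mathcal L(r_v\mid z_v)$. Since $\eta\le\sigma\le1/2$, the likelihood of each measurement lies in $[1/2,3/2]$. Condition further on all scores above $V$ in the subtree of $u$. The $r_v$ are then independent, with densities in $[1/3,3]$ relative to $\nu_v$. Hence
$$\operatorname{Var}(\tilde F\mid w_u,r_u)\ge\tfrac13\sum_v\operatorname{Var}_{\nu_v}\tilde F_v .$$

The two laws in the definition of $\epsilon_V$ are mixtures of these conditional laws. So their densities relative to $\nu_v$ lie in $[1/3,3]$, and their ratio is at most $9$. It follows that their $\chi^2$ divergence is at most $18\,\mathrm{KL}$.

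Let $\bar F=\mathbb E[\tilde F\mid w_u]$ and $\Lambda=\mathbb E[\tilde F\mid w_u,r_u]-\bar F$. By Cauchy–Schwarz,
$$\Lambda^2\le\Big(18\sum_v\mathrm{KL}\Big)\Big(3\sum_v\operatorname{Var}_{\nu_v}\tilde F_v\Big)\le\epsilon_V\operatorname{Var}(\tilde F\mid w_u,r_u).$$
Define, with $0/0=0$,
$$\mathcal T_uF=\bar F+\mathbf 1\{r_u\text{ is revealed}\}\,\Lambda/\epsilon .$$
This is linear in $F$ and is a function of $z_u$. Given $(w_u,r_u)$, it has the same mean as $\tilde F$. Its variance is $\Lambda^2(1-\epsilon)/\epsilon$, which is at most that of $\tilde F$. This proves (5.2) and the Claim.

We now build the scheme in blocks of $\ell_0+1$ heights. Every node is $0$-covered. Suppose the scheme is defined up to a height at which all nodes are $D$-covered. At the next $\ell_0$ heights, reveal nodes independently with probability $\alpha$. By the Claim, these nodes are $D$-covered.

Let $u$ be a node one level higher, and let $I(\alpha)$ be the mutual information between $r_u$ and $w_u$. Revealing all children of $u$ shows that
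$$I(\alpha)\le d\eta^2/(2\sigma)=\lambda/(2\sigma).$$

For a fixed shape of the subtree, the mutual information is a polynomial in $\alpha$. Its derivative is $\sum_vI(r_u;r_v\mid w_u^{-v})$. Here $v$ ranges over the descendants of $u$ in the $\ell_0$ levels, and $w_u^{-v}$ omits the outcome at $v$. Moreover,
$$I(r_u;r_v\mid w_u)=(1-\alpha)\,I(r_u;r_v\mid w_u^{-v}).$$
Integrate over $\alpha\in[0,\alpha_0]$ and average over shapes. We find some $\alpha\le\alpha_0$, and one level $V$ among the $\ell_0$, with
$$\mathbb E\,\epsilon_V\le\frac{162\,\lambda}{2\sigma\alpha_0\ell_0}\le\alpha_0 .$$

Use this $\alpha$, and reveal $r_u$ with probability $\min(1,\epsilon_V)$. The scheme still has rate $\alpha_0$, and $u$ is $(2D+1)$-covered. After $j$ blocks, the nodes are $(2^j-1)$-covered. By the Claim, so is the root. ∎
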